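# A genuinely polynomial relaxation time for the pair heat-bath chain on M-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer and Greenhill sampled two-rowed contingency tables with a chain which picks two coordinates and resamples them, keeping their sum fixed. We study the same chain for the distribution proportional to $e^{-V}$, where $V$ is any M-convex function with domain in $\{0,\dots,N\}^n$. This class includes two-rowed tables, the bases of any matroid and the integer bases of any integral polymatroid. The relaxation time is shown to be polynomial in $n$ and $\log N$, whatever the values of $V$. Hence the chain converges in genuinely polynomial time from a minimiser of $V$, and from every state when the distribution is uniform. Given an oracle for $V$ and one point of its domain, we obtain a fully polynomial randomised approximation scheme for the partition function. We also show that integral base polytopes are the only lattice polytopes on which the relaxation time stays bounded over all linear functions $V$.

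## 1 Introduction

A two-rowed contingency table with given margins is determined by its first row, which is an integer vector with bounded entries and a fixed sum. Dyer and Greenhill [8] sampled such vectors by repeatedly choosing two of the $n$ coordinates and resampling them conditionally on the others. We call this the *pair heat-bath chain*. They proved that it mixes in $O(n^2\log N)$ steps, where $N$ is the table sum. This bound is *genuinely polynomial*, since it depends on $\log N$. A bound polynomial in $N$ itself is called *pseudopolynomial*.

The chain makes sense for any distribution on integer vectors with a fixed sum, so one may ask how far its good behaviour extends. The corresponding question in optimisation is well understood. The natural functions to minimise by changing two coordinates at a time are the *M-convex* functions of Murota [18], which are defined by an exchange axiom. Their domains are the sets of integer points of integral base polytopes, also known as generalised permutohedra. We show that the same axiom suffices for sampling.

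Two extreme cases were known. In the first, the coordinates may be large but interact only through their sum. Here path coupling works, both for tables [8] and for discretised Dirichlet distributions [17]. It relies on the fact that resampling two coordinates on which two states agree need not separate the states further. This fails once sums of several coordinates are constrained. In the second case the constraints are general but $N=1$, so that the states are the bases of a matroid. Feder and Mihail [12] treated balanced matroids. The general case was settled by Anari, Liu, Oveis Gharan and Vinzant [1], whose method extends to valuated matroids by work of Brändén and Huh [3]. That method moves one unit at a time.

For contingency tables themselves, the heat-bath analysis was extended to any constant number of rows in [6]. Fu, Qin and Wang [13] bounded the spectral gap of the swap chain on 0-1 tables for all margins. There are also recent counting algorithms built for the purpose. Chen and Liu [5] give a fully polynomial randomised approximation scheme (FPRAS) for common bases of two matroids, with applications to weighted tables and flows whose bounds are given in unary. The preprints [20, 21] give an FPRAS for cell-bounded tables and for the number of common integer bases of two polymatroids, with data in binary. In particular, approximating the *unweighted* number of integer bases of a polymatroid is already known to be tractable.

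Our main result, Theorem 3.1, concerns the chain itself. If $V$ is M-convex with domain in $\{0,\dots,N\}^n$, then the pair heat-bath chain for the distribution proportional to $e^{-V}$ has relaxation time at most $(n\log(N+1))^{O(1)}$, up to an absolute constant factor. As far as we know, this is new even for the uniform distribution on the integer bases of a polymatroid. The FPRAS which follows, for arbitrary M-convex weights with $N$ in binary, also appears to be new. The exponent in our bound is very large, and no attempt has been made to reduce it.

The difficulty is that the distribution may be exponentially wide in some directions and look like a matroid in others, with every intermediate scale present. We add Gaussian noise whose shape is fitted to these scales, and prove that the resulting density is almost log-concave. Convex geometry then controls the large scales. Conditionally on a typical noisy observation, the distribution is close to a product of one-dimensional factors and a single factor of polynomial range. These factors can be treated separately.

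The paper is arranged as follows. Section 2 recalls some variance inequalities. In Section 3 we define M-convex functions and the chain, and state the main theorem. Section 4 proves the inequality which controls the Gaussian noise. In Section 5 we prove the main inequality with a small additive error, and in Section 6 the error is removed. Section 7 gives the algorithms and a converse.

## 2 A review of variance inequalities

Let $m$ be a measure on a finite subset of $\mathbb Z^n$, not necessarily of total mass one. For a real function $\phi$ let

$$\operatorname{var}_m(\phi)=\min_{c\in\mathbb R}\sum_x m(x)(\phi(x)-c)^2 .$$

Let $e_1,\dots,e_n$ be the unit vectors. A *line* is a set $x+\mathbb Z(e_i-e_j)$ with $x\in\mathbb Z^n$ and $i<j$. Writing $m|_\ell$ for the restriction of $m$ to $\ell$, define

$$\mathcal E_m(\phi)=\sum_{\text{lines }\ell}\operatorname{var}_{m|_\ell}(\phi).$$

Both quantities are homogeneous of degree one in $m$. It is immediate from the definitions that if $\sum_k m_k\le m$ pointwise, then

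$$\sum_k\operatorname{var}_{m_k}(\phi)\le\operatorname{var}_m(\phi),\qquad \sum_k\mathcal E_{m_k}(\phi)\le\mathcal E_m(\phi).\tag{1}$$

We use two classical inequalities.

**Theorem 2.1** (Efron and Stein [10]) *Let $m$ be a product measure on a finite product of finite sets, and let $g$ be a function on this product. For each $k$, let $g_k$ be a function which does not depend on the $k$th factor. Then*

$$\operatorname{var}_m(g)\le\sum_k\sum_x m(x)(g(x)-g_k(x))^2.$$

**Theorem 2.2** (Brascamp and Lieb [4]) *Let $F$ be a smooth positive function on $\mathbb R^n$ with $\nabla^2\log F\preceq-\kappa I$, where $\kappa>0$. For every convex body $C$ and every smooth function $p$,*

$$\min_{c\in\mathbb R}\int_C(p-c)^2F\le\kappa^{-1}\int_C|\nabla p|^2F .$$

Consider a reversible Markov chain with stationary distribution $\pi$ and no negative eigenvalues. Its *relaxation time* $\tau_{\rm rel}$ is the reciprocal of its spectral gap. Let $\tau_x(\varepsilon)$ be the time it needs to come within total variation distance $\varepsilon$ of $\pi$ from the state $x$. Then (see [24])

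$$\tau_x(\varepsilon)\le\left\lceil\tau_{\rm rel}\log\frac1{\varepsilon\,\pi(x)}\right\rceil.\tag{2}$$

## 3 M-convex functions and the heat-bath chain

Throughout, $n\ge2$ and $N\ge1$. Let $V:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ have nonempty domain $\Omega=\{x:V(x)<\infty\}$, contained in $\{0,\dots,N\}^n$. Write $x(S)=\sum_{i\in S}x_i$.

**Definition 3.1** *The function $V$ is* M-convex *if, for all $x,x'\in\Omega$ and every index $i$ with $x_i>x'_i$, there is an index $j$ with $x_j<x'_j$ such that*

$$V(x)+V(x')\ge V(x-e_i+e_j)+V(x'+e_i-e_j).\tag{3}$$

*We call a measure* M-concave *if it equals $e^{-V}$ for such a function $V$.*

The following are M-convex, whenever their domains are nonempty; see [18].

(i) A sum of convex functions of single coordinates, on the set of $x$ with $0\le x_j\le s_j$ and $\sum_jx_j=r$. The zero function gives the setting of [8].

(ii) Any linear function on the bases of a matroid, and the negative of any matroid valuation.

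(iii) The zero function on the integer points of a *base polytope* $\{x: x(S)\le r(S)\text{ for all }S,\ x([n])=r([n])\}$, where $r$ is integer-valued and submodular with $r(\emptyset)=0$.

(iv) The least cost of an integer flow with net supply $x$, in a network with finite capacities and convex arc costs. (The domain is translated to make it nonnegative.)

By (3), any two points of $\Omega$ are joined inside $\Omega$ by steps of the form $e_i-e_j$. We need three further facts. The first two are in [18, Chapter 6].

**(M1)** M-convexity is preserved by translation, by the reflection $x\mapsto-x$, by adding convex functions of single coordinates, and by restriction to a box which meets $\Omega$.

**(M2)** If an integer point $x$ is a convex combination $\sum_k\beta_kx^k$ of points of $\Omega$, then $V(x)\le\sum_k\beta_kV(x^k)$. In particular $x\in\Omega$.

**(M3)** Let $w=e^{-V}$. For every $\alpha\in\mathbb Z^n$, the matrix $(w(\alpha+e_i+e_j))_{i,j}$ has at most one positive eigenvalue.

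For (M3), Brändén and Huh [3, Theorem 3.14] prove that $\sum_xw(x)\prod_it_i^{x_i}/x_i!$ is a Lorentzian polynomial. After a translation making $\alpha$ nonnegative, the matrix in (M3) is zero or is the Hessian of a quadratic derivative of this polynomial. Such a Hessian has at most one positive eigenvalue.

Let $Z=\sum_xe^{-V(x)}$ and $\pi(x)=e^{-V(x)}/Z$. From a state $x\in\Omega$, the chain $\mathcal M(V)$ moves as follows:

(i) choose a pair $i<j$ uniformly at random;

(ii) choose the next state from $\pi$ conditioned on the line $x+\mathbb Z(e_i-e_j)$.

Let $E_{ij}$ be the conditional expectation operator in step (ii). It is an orthogonal projection in $L^2(\pi)$, and the transition matrix is the average of the $E_{ij}$. Thus the chain is reversible, it has no negative eigenvalues, and its Dirichlet form is $\binom n2^{-1}\mathcal E_\pi$.

For the rest of the paper put

$$d=n\lceil\log_2(N+1)\rceil,\qquad a=2304\,d .$$

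We use freely that $a\ge2304\,n$ and $(N+1)^n\le e^a$.

**Theorem 3.1** *Let $V$ be an M-convex function with domain in $\{0,\dots,N\}^n$. For every function $\phi$,*

$$\operatorname{var}_\pi(\phi)\le a^{160}\,\mathcal E_\pi(\phi).$$

*Hence $\mathcal M(V)$ has relaxation time at most $\binom n2a^{160}$. If $x$ minimises $V$, then*

$$\tau_x(\varepsilon)\le\left\lceil\binom n2a^{160}\big(n\log(N+1)+\log\varepsilon^{-1}\big)\right\rceil .$$

The last bound follows from the first and (2), since a minimiser has $\pi(x)\ge(N+1)^{-n}$. When $\pi$ is uniform, it applies to every state. Sections 4 to 6 prove the first bound.

## 4 A variance inequality for Gaussian weights

The next lemma is proved by an integrated Bochner argument, as in [2]. The idea of governing insertions by one factor of the measure and deletions by the other is taken from Chen and Liu [5], who work on the Boolean cube.

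**Lemma 4.1** *Let $w$ be M-concave. Let $Q$ be a symmetric matrix such that the matrix $\Gamma$ with entries $\Gamma_{ij}=1-e^{-Q_{ij}}$ is positive definite. For $x^0\in\mathbb R^n$ put*

$$\nu(x)=\exp\big(-\tfrac12(x-x^0)^{\mathsf T}Q(x-x^0)\big),\qquad \rho=w\nu .$$

*Given functions $\phi,\psi$ on $\mathbb Z^n$, let $b(x)$ be the vector with entries $b_i(x)=\phi(x)-\psi(x-e_i)$. Then*

$$\operatorname{var}_\rho(\phi)\le\sum_x\rho(x)\,b(x)^{\mathsf T}\Gamma^{-1}b(x).$$

**Proof.** For a function $h$, let $\bar h(\beta)$ be the $w$-weighted mean of $h$ over the points $\beta+e_1,\dots,\beta+e_n$, or zero if these all have zero weight. For $x\in\Omega$ define

$$D_i(x)=h(x)-\bar h(x-e_i),\qquad U_i(x)=\frac{\nu(x-e_i)}{\nu(x)}D_i(x),\qquad Lh=\sum_iU_i .$$

We have $\sum_iw(\beta+e_i)D_i(\beta+e_i)=0$ for every $\beta$. Therefore, for any $\psi$,

$$\langle\phi,Lh\rangle_\rho=\sum_x\rho(x)\sum_iU_i(x)\big(\phi(x)-\psi(x-e_i)\big).\tag{4}$$

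Taking $\psi=\bar\phi$ shows that $L$ is self-adjoint. It also shows that $\langle h,Lh\rangle_\rho=0$ only if all the $D_i$ vanish, and then $h$ is constant because $\Omega$ is connected. So we may choose $h$ such that $Lh$ is $\phi$ minus its $\rho$-mean. For this $h$,

$$\operatorname{var}_\rho(\phi)=\langle\phi,Lh\rangle_\rho=\langle Lh,Lh\rangle_\rho .$$

For all $i$ and $j$, including $i=j$, we have $e^{-Q_{ij}}\nu(x-e_i)\nu(x-e_j)=\nu(x)\nu(x-e_i-e_j)$. Writing $1=\Gamma_{ij}+e^{-Q_{ij}}$ therefore gives

$$\langle Lh,Lh\rangle_\rho=\sum_x\rho(x)\,U(x)^{\mathsf T}\Gamma U(x)+\sum_\alpha\nu(\alpha)\sum_{i,j}(wD_iD_j)(\alpha+e_i+e_j).\tag{5}$$

We claim that the last sum over $i,j$ is nonnegative for each $\alpha$. Assume that the weights $w(\alpha+e_i+e_j)$ are not all zero, and let $(I,J)$ be a random pair with probabilities proportional to them. Put $H=h(\alpha+e_I+e_J)$ and $h_i=\bar h(\alpha+e_i)$, so that $h_I=\mathbf E[H\mid I]$ and $h_J=\mathbf E[H\mid J]$. Subtracting a constant from $h$, we may assume that $\mathbf E[H]=0$. The sum is a positive multiple of

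$$\mathbf E[(H-h_I)(H-h_J)]=\mathbf E[(H-h_I-h_J)^2]-\mathbf E[h_Ih_J].$$

In the quadratic form given by (M3), the all-ones vector has positive square, and the vector $(h_i)$ is orthogonal to it. Hence $\mathbf E[h_Ih_J]\le0$, proving the claim.

By (5), we now have $\sum_x\rho\,U^{\mathsf T}\Gamma U\le\operatorname{var}_\rho(\phi)$. Applying the Cauchy–Schwarz inequality to (4) gives

$$\operatorname{var}_\rho(\phi)\le\operatorname{var}_\rho(\phi)^{1/2}\Big(\sum_x\rho\,b^{\mathsf T}\Gamma^{-1}b\Big)^{1/2},$$

and the lemma follows. □

The first consequence is a pseudopolynomial form of Theorem 3.1.

**Lemma 4.2** *Let $w$ be M-concave, and suppose that each coordinate varies by at most $R\ge1$ on its support. Then $\operatorname{var}_w(\phi)\le7nR^2\,\mathcal E_w(\phi)$.*

**Proof.** Apply Lemma 4.1 with $Q=I/(nR^2)$, with $x^0$ in the support, and with $\psi=\bar\phi$. Then $\Gamma\succeq I/(2nR^2)$, and $e^{-1/2}\le\nu\le1$ on the support. Hence

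$$\operatorname{var}_w(\phi)\le2e^{1/2}nR^2\sum_\beta\sum_iw(\beta+e_i)\big(\phi(\beta+e_i)-\bar\phi(\beta)\big)^2 .$$

Fix $\beta$ and write $w_i,\phi_i$ for the values at $\beta+e_i$. Omitting terms of zero weight, the inner sum equals

$$\sum_{i<j}\frac{w_iw_j(\phi_i-\phi_j)^2}{\sum_kw_k}\le\sum_{i<j}\frac{w_iw_j(\phi_i-\phi_j)^2}{w_i+w_j}.$$

Each term on the right is the variance of $\phi$ for the restriction of $w$ to two consecutive points of a line. The consecutive pairs on a line fall into two families of disjoint pairs. By (1), the total is at most $2\mathcal E_w(\phi)$. Finally, $4e^{1/2}<7$. □

The second consequence is a covariance bound. It will be essential that its constant is close to one. A family of sets is *laminar* if any two members are nested or disjoint.

**Lemma 4.3** *Let $S_1,\dots,S_n$ be a laminar family of subsets of $[n]$ with linearly independent indicator vectors. Let $\sigma_1,\dots,\sigma_n\ge\sigma>0$ and $o\in\mathbb R^n$, and define $y_k(x)=(x(S_k)-o(S_k))/\sigma_k$. For $t\in\mathbb R^n$, let $\pi_t$ be the probability measure proportional to $\pi(x)e^{-|y(x)-t|^2/2}$. Then*

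$$\operatorname{Cov}_{\pi_t}(y)\preceq e^{n/\sigma^2}I .$$

**Proof.** The Gaussian factor has the form used in Lemma 4.1, with $Q=\sum_kq_k\mathbf 1_{S_k}\mathbf 1_{S_k}^{\mathsf T}$ and $q_k=\sigma_k^{-2}$. The sets containing two given indices form a chain. Telescoping along this chain, as in [20], gives

$$\Gamma=\sum_k(1-e^{-q_k})\Big(\prod_{l:\,S_l\supsetneq S_k}e^{-q_l}\Big)\mathbf 1_{S_k}\mathbf 1_{S_k}^{\mathsf T}.$$

Since $1-e^{-q}\ge qe^{-q}$, it follows that $\Gamma\succeq e^{-n/\sigma^2}Q\succ0$. Taking $\phi(x)=\psi(x)=b\cdot x$ in Lemma 4.1 gives

$$\operatorname{var}_{\pi_t}(b\cdot x)\le e^{n/\sigma^2}b^{\mathsf T}Q^{-1}b$$

for every vector $b$. If $\Lambda$ is the linear part of $y$, then $Q=\Lambda^{\mathsf T}\Lambda$, and the result follows. □

## 5 A weak Poincaré inequality

In this section we prove the following.

**Theorem 5.1** *Let $V$ be M-convex with domain in $\{0,\dots,N\}^n$. For every $g:\Omega\to[0,1]$,*

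$$\operatorname{var}_\pi(g)\le a^{158}\,\mathcal E_\pi(g)+a^{-1}.$$

Add a constant to $V$ so that its minimum is zero, and let $o$ be a minimiser. Write $K_h=\{x:V(x)\le h\}$, and put

$$K=K_{2a},\qquad K'=K_{2a^4},\qquad K''=K_{2a^7}.$$

Since $1\le Z\le|\Omega|\le e^a$, we have

$$\pi(\Omega\setminus K)\le e^{-a},\qquad \pi(x)\ge e^{-V(x)-a}.\tag{6}$$

### 5.1 Long exchanges

The first step in the next proof is an integer form of the long-step exchange property of Murota and Shioura [19].

**Lemma 5.1** *Let $x,x'\in K_h$. Then $x'-x$ is a sum of at most $a^3$ vectors $u(e_i-e_j)$, where in each term $u$ is a positive integer and $x+u(e_i-e_j)\in K_{a^3h}$.*

**Proof.** Suppose that $z=x'-x$ is nonzero. Its coordinates sum to zero, so there is an $i$ with $z_i\ge\|z\|_1/(2n)$. Write $v^j=e_i-e_j$.

Start from $(p,p')=(x,x')$ and perform $\lceil z_i/2\rceil$ steps. In each step, apply (3) to $p'$ and $p$ at the index $i$, and replace $(p,p')$ by $(p+v^j,p'-v^j)$ for the index $j$ supplied. This is possible because $p'_i>p_i$ before every step. The sum $V(p)+V(p')$ never increases.

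Consider a step which uses $j$ for the $(u+1)$th time, and put $q=x+uv^j$ and $q'=x'-uv^j$. Assume inductively that $q,q'\in\Omega$. The point $p+v^j$ is smaller than $q$ in coordinate $j$, and larger only in coordinate $i$. Likewise $p'-v^j$ is larger than $q'$ in coordinate $j$, and smaller only in coordinate $i$. Applying (3) at the index $j$ to each pair gives

$$V(q+v^j)+V(p)\le V(q)+V(p+v^j),\qquad V(q'-v^j)+V(p')\le V(q')+V(p'-v^j).$$

Adding these yields $V(q+v^j)+V(q'-v^j)\le V(q)+V(q')$, which continues the induction.

Some index $j$ is used $u\ge z_i/(2n)$ times in all, and for this index

$$V(x+uv^j)+V(x'-uv^j)\le V(x)+V(x').\tag{7}$$

Also $u\le z_i$, and $u\le-z_j$ because $p'_j<p_j$ whenever $j$ is used. Therefore

$$\|z-uv^j\|_1=\|z\|_1-2u\le\Big(1-\frac1{2n^2}\Big)\|z\|_1 .$$

Replace $x'$ by $x'-uv^j$ and repeat. We reach $x$ after $r\le2n^2\log(nN)+1\le a^3$ rounds. Summing (7) over the rounds shows that the values $V(x+uv^j)$ total at most $rh$. They are nonnegative, so each is at most $a^3h$. □

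**Lemma 5.2** *Let $x\in K_h$, let $i\ne j$ and let $\ell>0$. Suppose that, for every set $S$ with $i\in S$ and $j\notin S$, some $x'\in\operatorname{conv}K_h$ has $x'(S)\ge x(S)+\ell$. Then*

$$x+a^{-4}\ell\,(e_i-e_j)\in\operatorname{conv}K_{a^3h}.$$

**Proof.** Form a digraph on $[n]$ with an arc from $l$ to $k$ whenever $x+a^{-3}\ell(e_k-e_l)\in\operatorname{conv}K_{a^3h}$. In the hypothesis we may take $x'\in K_h$, by linearity. Lemma 5.1 then shows that some arc enters every set which contains $i$ but not $j$. Hence there is a directed path from $j$ to $i$, with fewer than $a$ arcs. Take the convex combination which gives weight $1/a$ to the point associated with each arc of the path, and the remaining weight to $x$. □

### 5.2 Smoothing the distribution

Fix the parameters

$$\delta=a^{-6},\qquad M=a^{21},\qquad\sigma=a^{27}.$$

For $i\ne j$, let $\lambda(i,j)$ be the largest integer $u\ge0$ such that at least one of the points $o\pm u(e_i-e_j)$ lies in $K'$. Form the graph of pairs with $\lambda(i,j)\ge M\sigma$. Take a spanning forest of this graph of maximum total $\lambda$-weight, and choose a root in each component. (Maximum spanning forests are used in a similar way for flows in [7, 20].)

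Let $S_i$ consist of $i$ and its descendants. Let $\mathcal W$ be the set of vertices which are not roots. For $i\in\mathcal W$ with parent $j$, put

$$v_i=e_i-e_j,\qquad\lambda_i=\lambda(i,j),\qquad\sigma_i=\lambda_i/M\ge\sigma .$$

For a root $i$, put $v_i=e_i$ and $\sigma_i=\sigma$.

The family $S_1,\dots,S_n$ is laminar. Moreover $v_i(S_k)$ equals $1$ if $k=i$, and $0$ otherwise. So $x\mapsto(x(S_k))_k$ is a bijection of $\mathbb Z^n$, whose coordinate directions are the $v_i$. Define $y$ and $\pi_t$ as in Lemma 4.3.

By the choice of the forest, every pair $\{k,l\}$ separated by $S_i$ has $\lambda(k,l)\le M\sigma_i$. Applying Lemma 5.1 to $o$ and $x$ therefore gives

$$\|y(x)\|_\infty\le a^3M\qquad\text{for all }x\in K.\tag{8}$$

For $i\in\mathcal W$ choose a sign $\epsilon_i$ such that $o^i=o+\epsilon_i\lambda_iv_i$ lies in $K'$. Note that $y(o^i)=\epsilon_iMe_i$. Put

$$z=o+\frac1{2n}\sum_{i\in\mathcal W}\epsilon_i\lambda_iv_i .$$

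The point $z$ is a convex combination of $o$ and the $o^i$, and so is each point $z\pm\lambda_iv_i/(2n)$. In particular,

$$z\pm\frac{\lambda_i}{2n}v_i\in\operatorname{conv}K'\qquad(i\in\mathcal W).\tag{9}$$

Let $X$ have distribution $\pi$. Let $T$ be the sum of $y(X)$ and an independent standard Gaussian vector in $\mathbb R^n$, whose density we denote by $\gamma$. Then $T$ has density

$$f(t)=\sum_x\pi(x)\gamma(t-y(x)),$$

and the conditional distribution of $X$ given $T=t$ is $\pi_t$. By (6) and the Gaussian tail bound,

$$\operatorname{Prob}\big[X\notin K\ \text{ or }\ \|T-y(X)\|_\infty>a\big]\le e^{-a}+2ne^{-a^2/2}\le2e^{-a}.\tag{10}$$

Differentiating and using Lemma 4.3 gives

$$\nabla^2\log f(t)=\operatorname{Cov}_{\pi_t}(y)-I\preceq\frac{2n}{\sigma^2}I .$$

Hence the function $F(t)=f(t)\exp(-2n|t|^2/\sigma^2)$ satisfies

$$\nabla^2\log F\preceq-\frac{2n}{\sigma^2}I.\tag{11}$$

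Define the convex bodies

$$C=\operatorname{conv}y(K)+[-a,a]^n,\qquad C_0=(1-\delta)C+\delta\,y(z).$$

By (8), both bodies and all the points $y(o^i)$ lie in the cube $[-2a^3M,2a^3M]^n$. On this cube $2n|t|^2/\sigma^2\le8n^2a^{-6}\le a^{-3}$, so

$$(1-a^{-3})f\le F\le f.\tag{12}$$

As in geometric methods for sampling tables [9], a small homothety changes the mass only slightly.

**Lemma 5.3** $\operatorname{Prob}[T\notin C_0]\le4a^{-2}$.

**Proof.** If $x$ is $o$ or one of the $o^i$, then $f(y(x))\ge\pi(x)\gamma(0)$. So $F(y(x))\ge e^{-3a^4}\gamma(0)$, by (6) and (12). Since $F$ is log-concave, the same bound holds at $y(z)$. Also $F\le\gamma(0)$ everywhere. Thus, for every $t$,

$$F\big((1-\delta)t+\delta y(z)\big)\ge F(t)^{1-\delta}F(y(z))^\delta\ge e^{-3a^{-2}}F(t).$$

Integrating over $t\in C$ and using (10) and (12), we obtain

$$\int_{C_0}f\ge(1-\delta)^ne^{-3a^{-2}}(1-a^{-3})(1-2e^{-a})\ge1-4a^{-2}.\qquad\square$$

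Let $B_t=\{x\in\mathbb Z^n:\|y(x)-t\|_\infty\le a\}$. In the coordinates $x(S_i)$, this is a product of integer intervals. A *slice* of $B_t$ is obtained by fixing $x(S_i)$ for every root $i$.

**Lemma 5.4** *Let $t\in C_0$, and let $x,x'$ lie in the same slice of $B_t$, with $x\in K$. Then $x'\in\Omega$ and $|V(x')-V(x)|\le1/2$.*

**Proof.** We may assume that $\mathcal W$ is nonempty, since otherwise $x'=x$. By the definition of $C_0$ there is a point $c=(1-\delta)c'+\delta z$, with $c'\in\operatorname{conv}K$, such that $\|y(c)-t\|_\infty\le a$. By (9),

$$c+\sum_{i\in\mathcal W}\xi_iv_i\in\operatorname{conv}K'\qquad\text{whenever}\quad\sum_{i\in\mathcal W}\frac{|\xi_i|}{\lambda_i}\le\frac\delta{2n}.\tag{13}$$

Write $x-c=\sum_{i=1}^n\alpha_iv_i$, so that $|\alpha_i|\le2a\sigma_i$. Put $x^*=c+\sum_{i\in\mathcal W}\alpha_iv_i$. We have

$$\sum_{i\in\mathcal W}\frac{|\alpha_i|}{\lambda_i}\le\frac{2an}M\le\frac\delta{8n}.$$

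Fix $i\in\mathcal W$. By (13), both points $x^*\pm\delta\lambda_iv_i/(4n)$ lie in $\operatorname{conv}K'$. Moreover

$$\|x-x^*\|_1\le2an\sigma\le\frac{2an\lambda_i}M\le\frac{\delta\lambda_i}{8n}.$$

So Lemma 5.2 applies to $x$ in both directions $\pm v_i$, with $h=2a^4$ and $\ell=a^{-7}\lambda_i\le\delta\lambda_i/(8n)$. It gives

$$x\pm a^{-11}\lambda_iv_i\in\operatorname{conv}K''\qquad(i\in\mathcal W).$$

Now $x'-x=\sum_{i\in\mathcal W}\xi_iv_i$, where $\sum_i|\xi_i|/\lambda_i\le2an/M\le a^{-19}$. Hence both points $x^\pm=x\pm a^8(x'-x)$ lie in $\operatorname{conv}K''$. We have

$$x'=(1-a^{-8})x+a^{-8}x^+,\qquad x=\frac{a^8x'+x^-}{a^8+1}.$$

Since $V\ge0$, and $V\le2a^7$ on $K''$, (M2) gives first $V(x')\le V(x)+2/a$ and then $V(x)\le V(x')+2/a$. □

### 5.3 Proof of Theorem 5.1

We first approximate $g$ by functions which ignore some of the coordinates $x(S_i)$.

For $i\in\mathcal W$, let $g_i$ be the $\pi$-average of $g$ along lines in the direction $v_i$. It does not depend on $x(S_i)$. The forest edges are distinct pairs, so

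$$\sum_{i\in\mathcal W}\sum_x\pi(x)(g(x)-g_i(x))^2\le\mathcal E_\pi(g).$$

Let $\Omega_0$ be the set of $x\in\Omega$ with $|y_i(x)|\le a^3M$ for every root $i$. Partition $\Omega_0$ according to the values $(x_i)_{i\in\mathcal W}$, or equivalently $(x(S_i))_{i\in\mathcal W}$. On $\Omega_0$, let $g_0$ be the $\pi$-average of $g$ over each class. Each class is the intersection of $\Omega$ with a box whose sides are at most $2a^3M\sigma=2a^{51}$. By (M1), Lemma 4.2 and (1),

$$\sum_{x\in\Omega_0}\pi(x)(g(x)-g_0(x))^2\le28\,n\,a^{102}\,\mathcal E_\pi(g).$$

Define $\eta=(g-g_0)^2+\sum_{i\in\mathcal W}(g-g_i)^2$ on $\Omega_0$, and $\eta=0$ elsewhere. Then

$$\mathbf E_\pi[\eta]\le a^{103}\,\mathcal E_\pi(g).\tag{14}$$

Next fix $t\in C_0$, and let $G_t$ be the union of those slices of $B_t$ which meet $K$. By Lemma 5.4 and (8), $G_t\subseteq\Omega_0$. The set $G_t$ is a product. One factor is the set of permitted vectors of root coordinates, and there is an interval factor for each $i\in\mathcal W$.

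The Gaussian weight is a product over these factors. By Lemma 5.4, on $G_t$ the function $V$ is within $1/2$ of a function of the first factor alone. So the restriction of $\pi_t$ to $G_t$ is a product measure multiplied by a function with values in $[e^{-1/2},e^{1/2}]$. Theorem 2.1 therefore bounds the variance of $g$ for this restriction by $e\,\mathbf E_{\pi_t}[\eta]$. As $0\le g\le1$, we deduce that

$$\operatorname{var}_{\pi_t}(g)\le\pi_t(\Omega\setminus G_t)+3\,\mathbf E_{\pi_t}[\eta].$$

This also holds when $G_t$ is empty. Since $K\cap B_t\subseteq G_t$, (10) and (14) give

$$J:=\int_{C_0}\operatorname{var}_{\pi_t}(g)\,f(t)\,dt\le2e^{-a}+3a^{103}\,\mathcal E_\pi(g).\tag{15}$$

Finally let $p(t)=\mathbf E_{\pi_t}[g]$. Then $\nabla p(t)=\operatorname{Cov}_{\pi_t}(g,y)$, so Lemma 4.3 gives $|\nabla p(t)|^2\le2\operatorname{var}_{\pi_t}(g)$. By (11), (12) and Theorem 2.2, there is a constant $c\in[0,1]$ with

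$$\int_{C_0}(p-c)^2f\le2\cdot\frac{\sigma^2}{2n}\int_{C_0}|\nabla p|^2F\le\sigma^2J .$$

Conditioning on $T$, and using Lemma 5.3 and (15), we conclude that

$$\operatorname{var}_\pi(g)\le\mathbf E[(g(X)-c)^2]\le4a^{-2}+(1+\sigma^2)J\le a^{-1}+a^{158}\,\mathcal E_\pi(g).\qquad\square$$

## 6 Removing the additive error

By itself, Theorem 5.1 says nothing about sets of very small probability. However, it holds for every M-concave measure supported in $\{0,\dots,N\}^n$, with the same value of $a$. So we can apply it after restricting or reweighting $\pi$.

Fix a function $\phi$. For a measure $m$, let $|m|$ be its total mass and let $\phi_m$ be the mean of $\phi$ under $m/|m|$. Put

$$\Delta_m=2a^{159}\,\mathcal E_m(\phi)+4a^{-1}\operatorname{var}_m(\phi).$$

The next lemma uses the standard relation between weak Poincaré inequalities and semigroups (see [22]).

**Lemma 6.1** *Let $m$ be an M-concave measure supported in $\{0,\dots,N\}^n$, and let $A$ be a set with $m(A)>0$. Then*

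$$m(A)^2\,(\phi_{m|_A}-\phi_m)^2\le|m|\,\Delta_m .$$

**Proof.** By homogeneity, assume that $|m|=1$. The left side is then $\operatorname{Cov}_m(\phi,\mathbf 1_A)^2$.

Let $\mathcal H=\sum_{i<j}(I-E_{ij})$, with the projections taken in $L^2(m)$. Put $s=a^{159}$ and $g=e^{-s\mathcal H}\mathbf 1_A$. Since $e^{-s\mathcal H}$ is a Markov operator, $0\le g\le1$. For $u\ge0$ we have $ue^{-2su}\le1/s$ and $(1-e^{-su})^2\le su$. Diagonalising $\mathcal H$ therefore gives

$$\mathcal E_m(g)\le1/s,\qquad\|(I-e^{-s\mathcal H})\phi\|_m^2\le s\,\mathcal E_m(\phi).$$

By Theorem 5.1, $\operatorname{var}_m(g)\le2/a$. Now

$$\operatorname{Cov}_m(\phi,\mathbf 1_A)=\operatorname{Cov}_m(\phi,g)+\langle(I-e^{-s\mathcal H})\phi,\mathbf 1_A\rangle_m .$$

The squares of the two terms on the right are at most $(2/a)\operatorname{var}_m(\phi)$ and $s\,\mathcal E_m(\phi)$ respectively. The lemma follows. □

**Lemma 6.2** *Let $m$ be an M-concave measure supported in $\{0,\dots,N\}^n$. Let $m^-$ and $m^+$ be its restrictions to $\{x_i\le k\}$ and $\{x_i>k\}$. Then*

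$$\operatorname{var}_m(\phi)\le\operatorname{var}_{m^-}(\phi)+\operatorname{var}_{m^+}(\phi)+288\,\Delta_m .$$

**Proof.** The claim is trivial if either restriction is zero. By scaling and reflection, assume that $|m|=1$ and $0<|m^+|\le1/2$. Write $\phi_A$ for $\phi_{m|_A}$, and call a set of the form $\{x_i\ge l\}$ a *tail*.

Given a tail $A$ of mass $q>0$, we construct a tail $A^*$, of mass either $1$ or at least $2q$, such that

$$|\phi_A-\phi_{A^*}|\le2\sqrt{3\Delta_m/q}.\tag{16}$$

If $q>1/3$, take $A^*=\{x_i\ge0\}$ and apply Lemma 6.1 to $m$.

Otherwise let $A^*=\{x_i\ge l\}$, with $l$ as large as possible subject to $m(A^*)\ge2q$. Split $A^*$ into $A'=\{x_i>l\}$ and $A''=\{x_i=l\}$. Then $A\subseteq A'$ and $m(A')<2q$. Put $\beta=\min\{1,q/m(A'')\}$ and

$$m'=m|_{A'}+\beta\,m|_{A''}.$$

On the integers $x_i\ge l$, the function which equals $-\log\beta$ at $l$ and zero elsewhere is convex. So $m'$ is M-concave, by (M1). Also $|m'|\le3q$, and $\Delta_{m'}\le\Delta_m$ by (1).

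By Lemma 6.1, both $\phi_A$ and $\phi_{A'}$ are within $\sqrt{3\Delta_m/q}$ of $\phi_{m'}$. If $\beta=1$ then $\phi_{A^*}=\phi_{m'}$, and (16) follows. If $\beta<1$ then $m'(A'')=q$, so $\phi_{A''}$ is also within this distance of $\phi_{m'}$. As $\phi_{A^*}$ lies between $\phi_{A'}$ and $\phi_{A''}$, (16) follows again.

Start with $A=\{x_i>k\}$, of mass $q=|m^+|$, and repeat the construction until the mass is $1$. The mass at least doubles at every step except possibly the last. Hence

$$|\phi_A-\phi_m|\le2\sqrt{3\Delta_m/q}\,\sum_{j\ge0}2^{-j/2}\le12\sqrt{\Delta_m/q}.$$

Finally,

$$\operatorname{var}_m(\phi)-\operatorname{var}_{m^-}(\phi)-\operatorname{var}_{m^+}(\phi)=\frac q{1-q}(\phi_A-\phi_m)^2\le288\,\Delta_m.\qquad\square$$

**Proof of Theorem 3.1.** We use a martingale decomposition, in the manner of Lu and Yau [16]. Bisect the range of the first coordinate repeatedly, then that of the second, and so on. After $d$ rounds, the box $\{0,\dots,N\}^n$ has been partitioned into single points.

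In each round, apply Lemma 6.2 to the restriction of $\pi$ to every current box of positive mass. These restrictions are M-concave by (M1), and their values of $\Delta$ total at most $\Delta_\pi$ by (1). Variances on single points vanish. Therefore

$$\operatorname{var}_\pi(\phi)\le288\,d\,\Delta_\pi=576\,d\,a^{159}\,\mathcal E_\pi(\phi)+\tfrac12\operatorname{var}_\pi(\phi).$$

Since $1152\,d\le a$, this gives $\operatorname{var}_\pi(\phi)\le a^{160}\,\mathcal E_\pi(\phi)$. □

## 7 Two consequences

### 7.1 Sampling and approximate counting

**Theorem 7.1** *Let $V$ be M-convex with domain in $\{0,\dots,N\}^n$. Suppose that we are given $N$, one point of the domain, and an oracle which returns $V(x)$ as $+\infty$ or as a rational number of at most $B$ bits. Let $0<\varepsilon<1$.*

(i) *One can sample within total variation distance $\varepsilon$ of $\pi$ in time polynomial in $n$, $\log N$, $B$ and $\log\varepsilon^{-1}$.*

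(ii) *One can estimate $\log Z$ within additive error $\varepsilon$, with probability at least $3/4$, in time polynomial in $n$, $\log N$, $B$ and $\varepsilon^{-1}$.*

**Proof.** Shioura's algorithm [23] finds a minimiser of $V$ from the given point, using polynomially many operations in $n$ and $\log N$. By Theorem 3.1, part (i) follows once we can perform a transition within total variation distance $\zeta$, in time polynomial in the input size and $\log\zeta^{-1}$.

By (M2), the restriction of $V$ to a line is a convex function on an interval. Binary search finds this interval and the minimum value $V_0$ on it. For each integer $k$ with $0\le k\le\log((N+1)/\zeta)$, it also finds the one or two intervals, if any, on which $k\le V-V_0<k+1$. The remaining points have conditional probability at most $\zeta$. Propose a point $x$ of these intervals with probability proportional to $e^{-k}$, and accept it with probability $e^{k+V_0-V(x)}\ge1/e$. It suffices to make $O(\log\zeta^{-1})$ trials, staying put if all fail, and to compute probabilities to $O(\log(N/\zeta))$ bits.

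Part (ii) is the usual reduction from counting to sampling [15]. Follow the bisections used in the proof of Theorem 3.1. At each stage, use samples to select a half of conditional probability at least $1/3$ and to estimate that probability. The restriction of $V$ to this half is M-convex, and a sample supplies a point of its domain. After $d$ stages one point $x$ remains. The product of the conditional probabilities is $\pi(x)$, and $\log Z=-V(x)-\log\pi(x)$. It is enough to estimate each factor with relative error $\varepsilon/(2d)$ and failure probability at most $1/(4d)$. This needs polynomially many samples. □

### 7.2 A dichotomy for lattice polytopes

The chain $\mathcal M(V)$ is defined for any function $V$ with finite domain. The next result shows that, among lattice polytopes with linear weights, Theorem 3.1 covers every case in which a bound independent of the weights is possible.

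**Theorem 7.2** *Let $\mathcal P\subseteq[0,N]^n$ be a polytope with integer vertices. For $c\in\mathbb R^n$, let $V_c(x)=c\cdot x$ with domain $\mathcal P\cap\mathbb Z^n$. If every edge of $\mathcal P$ is parallel to some $e_i-e_j$, then $\mathcal M(V_c)$ has relaxation time at most $\binom n2a^{160}$ for every $c$. Otherwise its relaxation time is unbounded as $c$ varies.*

**Proof.** In the first case $\mathcal P$ is an integral base polytope (see [14]). So $V_c$ is M-convex and Theorem 3.1 applies.

Now suppose that the edge from $x$ to $x'$ is not parallel to any $e_i-e_j$. Choose a linear function whose set of minimisers on $\mathcal P$ is this edge. It is strictly larger at every state $x''\ne x$ which shares a line with $x$. A small perturbation gives a vector $c$ with

$$c\cdot x'<c\cdot x<c\cdot x''$$

for all such $x''$. Let $P$ be the transition matrix of $\mathcal M(V_{\beta c})$. As $\beta\to\infty$ we have $P(x,x)\to1$, while $\pi(x)\le1/2$. Testing the indicator function of $x$ shows that the spectral gap is at most $(1-P(x,x))/(1-\pi(x))$, which tends to zero. □

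For two-rowed tables, the coupling of [8] gives relaxation time at most $\binom n2$. We do not know whether this bound holds for all M-convex functions, or even whether the dependence on $\log N$ can be removed from the relaxation time in Theorem 3.1.
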